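# A Class of Algorithms That Minimize Convex Functions of Description Size s with poly(s) log log(1/ε) Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many exact evaluations of the value and a subgradient are needed to minimize a convex function $f$ with a short but unknown description. The description is either a program of length $s$ using arithmetic, exp, ln, max and arbitrary real constants, or a lifting of the epigraph by $s$ quadratic inequalities in $s$ variables. Suppose that $f$ has a minimizer in a given ball of radius $R$ and is $L$-Lipschitz on the concentric ball of radius $2R$. We give a deterministic algorithm that reaches accuracy $\varepsilon$ with $s^{O(1)}\log\log(LR/\varepsilon)$ evaluations. No smoothness, growth or nondegeneracy condition is needed. The dependence on $\varepsilon$ is optimal for deterministic algorithms and cannot be obtained without function values. Only evaluations are counted; the work between them is not bounded.

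**Keywords:** convex optimization; function values; superlinear convergence; oracle complexity; finite termination

## 1 Introduction

Quasi-Newton methods are valued because they converge superlinearly with first-order information. Consider the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex. An *evaluation* at $x$ returns the *answer* $(x,f(x),g)$, where $g\in\partial f(x)$ is chosen by the oracle.

The classical updates use gradients only. Zhang, Deng and Chen [2] brought function values into the quasi-Newton equation. Zhu and Wen [1] then proposed the weighted equation

$$\delta_k^TB_{k+1}\delta_k=\theta_1\delta_k^Ty_k+2\theta_2R_k+\theta_3\gamma_k, \tag{1.2}$$

in which $R_k$ and $\gamma_k$ involve $f_{k+1}-f_k$. They aimed to use all the available information, and to obtain global and superlinear convergence under a weak assumption. Their analysis, like the local analysis in [3], still needs a positive definite Hessian.

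Two questions lie behind this work. How much can function values gain, and what assumption does superlinear convergence need? Convexity alone is not enough: Nemirovsky and Yudin [4] showed that order $n\log(1/\varepsilon)$ evaluations are then necessary for small $\varepsilon$. But their hard functions acquire new pieces as the evaluations proceed, whereas an objective is usually a fixed formula. We show that a bound on the length of this formula suffices.

**Definition 1.1** Let $s\ge2$. The function $f$ has *description size* at most $s$ if one of the following holds.

(a) $f(x)=v_s$ for a program $v_1,\dots,v_s$ that is well defined for every $x$. Here $v_i=x_i$ for $i\le n$. Each later $v_j$ is a real constant or is obtained from earlier terms by one of $+,-,\times,/,\exp,\ln,\max$.

(b) The epigraph of $f$ is a coordinate projection of a set given by at most $s$ quadratic inequalities in at most $s$ variables, with arbitrary real coefficients.

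Class (a) contains logistic losses, log-sum-exp functions and convex neural networks. Class (b) contains the functions with linear, second-order cone or semidefinite representations, with $s$ polynomial in the size of the representation.

**Assumption H** The convex function $f$ attains its minimum $f_*$ in the ball $\|x\|\le R$ and is $L$-Lipschitz on the ball $\|x\|\le2R$.

Our main result, Theorem 3.9, states that under Assumption H a function of description size $s$ can be minimized to accuracy $\varepsilon\le LR/16$ with

$$s^{C}\,\ln\ln(LR/\varepsilon) \tag{1.3}$$

evaluations, where $C$ is an absolute constant. The algorithm knows neither the form of the description nor its constants. Without function values, even $|x-a|$ requires $\log_2(1/\varepsilon)$ evaluations, so the gain from values is exponential.

Earlier superlinear results need regularity, and their constants depend on the instance.

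- The explicit quasi-Newton rates of Rodomanov and Nesterov [5] require smooth strong convexity and involve the condition number.
- The $\mathcal{VU}$-algorithm [6] relies on a smooth substructure.
- Charisopoulos and Davis [7] obtain a doubly logarithmic local phase for sharp semismooth functions with known optimal value.
- Gebken and Ulbrich [8] use higher derivatives and a growth condition.
- Exact oracle algorithms depend on bit lengths or condition measures [9, 10, 11].
- Renegar's $\log\log(1/\varepsilon)$ bound [12] requires the algebraic description as input, and is exponential in the number of variables.

We know of no earlier evaluation bound for these classes that is uniform, polynomial in the size, and doubly logarithmic in the accuracy.

The bound (1.3) concerns information complexity in the sense of [4]. Our algorithm uses exact real numbers and exponentially long lists, and we claim no bound on its internal work. It maintains a variable metric, but it is not an update of the type (1.2).

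The idea is to keep a set of descriptions consistent with past answers. Only a few answers can lower the dimension of this set. The other answers turn out to be compatible with so few shapes of level sets that these shapes can be searched by bisection. The search either reaches the required accuracy or locates an answer that lowers the dimension.

We borrow several tools: centerpoint cuts [13], shallow cuts [9], Koiran's generic test for dimension [14], and length estimates in the manner of Yomdin [15] and D'Acunto and Kurdyka [16]. Karpinski and Macintyre [17] applied Khovanskii's bounds to programs in learning theory. The chain rule for automatic differentiation is that of Bolte and Pauwels [18].

Section 2 gives the algorithms, Section 3 analyzes them, and Section 4 proves the lower bounds. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\mathbb B$ is the closed unit ball. We write $\mathrm{poly}(m)$ for a quantity bounded by $(2m)^C$ with $C$ absolute.

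## 2 The Algorithms

### 2.1 Models

Fix an o-minimal structure on the real field in which exp is definable. Every o-minimal structure on the real field is contained in such a one [20]. We use $C^1$ cell decomposition, definable choice, uniform finiteness and the dimension formula for fibres [19]. A *curve* is a definable $C^1$ map on an open interval, and a dot denotes its derivative.

A set has *size* at most $\kappa$ if it is a coordinate projection of a subset of $\mathbb R^m$, $m\le\kappa$, defined by a Boolean combination of sign conditions on at most $2^\kappa$ functions

$$P(v_1,\dots,v_m,e^{v_1},\dots,e^{v_m}),$$

where the $P$ are real polynomials of degree at most $2^\kappa$. Unions, intersections, products and projections of $\mathrm{poly}(\kappa)$ such sets have size $\mathrm{poly}(\kappa)$. We need the following consequence of Khovanskii's theory [21; 22, Section 3].

**(K)** The sets on which all these functions have prescribed signs have, in total, at most $2^{\mathrm{poly}(\kappa)}$ connected components. Hence a set of size $\kappa$ has at most $2^{\mathrm{poly}(\kappa)}$ components.

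A definable set of triples $\zeta=(x,y,g)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ is *conservative* if $\dot y=g^T\dot x$ along every curve in it. By continuity it suffices to check this off a finite set of times. Thus finite unions of conservative sets are conservative. A definable set is conservative whenever any two of its triples satisfy

$$y'\ge y+g^T(x'-x), \tag{2.1}$$

because $t'\mapsto y(t')-g(t)^Tx(t')$ then has a minimum at $t'=t$.

A *model* is a definable set $\mathcal R\subset\mathbb R^k\times\mathbb R^{2n+1}$ whose fibres $\mathcal R_w$, $w\in\mathbb R^k$, are conservative. It *contains* the oracle if all answers lie in one unknown fibre $\mathcal R_{w_*}$. For a nonempty definable $W\subset\mathbb R^k$ put

$$W_\zeta=\{w\in W:\zeta\in\mathcal R_w\},\qquad S(W)=\{\zeta:\dim W_\zeta=\dim W\}. \tag{2.2}$$

Thus $S(W)$ consists of the answers that would not lower the dimension of $W$.

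### 2.2 Normalization and states

After scaling and one evaluation, we may assume that $L=R=1$ and $f(0)=0$. Replace $f$ by $\max\{f(x),4\|x\|-5\}$ for $\|x\|<2$, and by $4\|x\|-5$ elsewhere. The two expressions agree for $5/3\le\|x\|<2$, so the new function is convex and 4-Lipschitz. It has the same minimum $f_*\in[-1,0]$. For $\varepsilon\le1$, its $\varepsilon$-minimizers are $\varepsilon$-minimizers of the old function.

We rescale the model and add to each fibre all answers of $4\|x\|-5$. This changes the size only polynomially. In Algorithm (I) and its analysis, $f$ denotes the new function, and $D_\tau=\{x:f(x)\le f_*+\tau\}$. Put

$$\rho=\frac1{2n^{3/2}},\quad \Lambda=1+\frac1\rho,\quad J=\Big\lceil\log_2\frac{2\Lambda}\varepsilon\Big\rceil,\quad H=16\Lambda^22^J,\quad\sigma=\frac1{\ln H}.$$

The *scales* are $\tau_j=2^{-j}$, $0\le j\le J$.

A *frame* is a map $F(u)=z+Tu$, where $T$ is lower triangular with positive diagonal. Every ellipsoid is $F(\mathbb B)$ for some frame. Two frames $F,F'$ are *close* if both $F^{-1}F'$ and $F'^{-1}F$ move each point of $\mathbb B$ by at most $\rho/2$.

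A *$\tau$-state* is a pair $(F,\ell)$ for which $h(u)=(f(z+Tu)-\ell)/\tau$ satisfies

$$\rho\mathbb B\subset\{h\le0\}\subset\mathbb B,\qquad h(0)\ge-2,\qquad\min h\le-1. \tag{2.3}$$

If $u_*$ minimizes $h$, convexity on the segment from $u_*$ to $-\rho u_*$ gives $h(0)\le\Lambda^{-1}\min h$. Hence

$$h(0)\le-1/\Lambda,\qquad\min h\ge-2\Lambda,\qquad\tau\le\ell-f_*\le2\Lambda\tau. \tag{2.4}$$

### 2.3 Pinned frames

An infinitesimal motion of a state is a vector $\xi=(A,b,c)\in\mathbb R^N$, where $A$ is lower triangular, $b\in\mathbb R^n$, $c\in\mathbb R$ and $N=n(n+3)/2+1$. Write $\langle p\rangle=(1+\|p\|^2)^{1/2}$, and define $\phi(u,p)\in\mathbb R^N$ by

$$\phi(u,p)^T\xi=\frac{p^T(Au+b)-c}{\langle p\rangle}.$$

Let $\gamma\ge1/\mathrm{poly}(n)$ be the constant fixed in Lemma 3.3. A frame $F$ is *pinned by a set $S$ at scale $\tau$* if there are a number $\ell$ and triples $(u_i,h_i,p_i)$, $1\le i\le N$, such that

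$$(z+Tu_i,\ \ell+\tau h_i,\ \tau T^{-T}p_i)\in S, \tag{2.5}$$

$$\|u_i\|\le2,\quad-2\Lambda\le h_i\le\min\{H,\sigma\langle p_i\rangle\},\quad\big|\det[\phi(u_i,p_i)]_{i=1}^N\big|\ge\gamma^N. \tag{2.6}$$

Let $\mathcal N(W,\tau)$ be a maximal set of frames pinned by $S(W)$ at scale $\tau$, no two of which are close. Choosing it needs no evaluations, and Lemma 3.6 shows that it is finite.

We use two procedures, constructed in Lemmas 3.2 and 3.3. Test$(\tau,\mathcal N)$ tries to produce a $\tau$-state from a list $\mathcal N$ of frames. Pin takes a state and produces $N$ answers that pin its frame. Each model now gives an algorithm.

**Algorithm (I)**

**Step 0:** Put $W=\mathbb R^k$. Obtain a $\tau_0$-state by Test$(1,\{\mathrm{identity}\})$.

**Step 1:** Put $j_-=0$ and $j_+=J+1$. Make the state from Step 0 current.

**Step 2:** While $j_+-j_->1$, put $j=\lfloor(j_-+j_+)/2\rfloor$ and run Test$(\tau_j,\mathcal N(W,\tau_j))$. If it returns a state, make that state current and put $j_-=j$. Otherwise put $j_+=j$.

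**Step 3:** If $j_-=J$, return the centre $z$ of the current frame.

**Step 4:** Run Test$(\tau_{j_+},\{F\})$, where $F$ is the current frame. Apply Pin to the resulting state.

**Step 5:** Choose an answer $\zeta\notin S(W)$ among those produced by Pin. Replace $W$ by $W_\zeta$ and go to Step 1.

## 3 The Convergence Analysis

The first three lemmas do not involve the model.

**Lemma 3.1** (see [13]) Let $\Psi$ be convex on an open convex subset of $\mathbb R^d$, and let $Y$ be a nonempty finite subset of its domain. With at most $1+(d+1)\ln|Y|$ evaluations of $\Psi$, one can find a point of value at most $\min_Y\Psi$.

**Proof:** The centerpoint theorem gives a point $c\in\operatorname{conv}Y$ such that every closed half-space containing $c$ contains at least $|Y|/(d+1)$ points of $Y$. Evaluate at $c$, obtaining a subgradient $g$. Discard all $v\in Y$ with $g^T(v-c)\ge0$; they satisfy $\Psi(v)\ge\Psi(c)$. Repeat until $Y$ is empty, and return the best evaluated point. ∎

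**Lemma 3.2** There is a procedure Test$(\tau,\mathcal N)$ that uses $\mathrm{poly}(n)\ln(2+|\mathcal N|)$ evaluations and either returns a $\tau$-state or fails. It succeeds in each of these cases:

1) some member of $\mathcal N$ is close to the frame of a $\tau$-state or a $2\tau$-state;

2) $\tau=1$ and $\mathcal N$ contains the identity.

**Proof:** Fail if $\mathcal N$ is empty. Otherwise replace each $(z,T)\in\mathcal N$ by $(z,\rho T/2)$. The function

$$\Psi(z,T)=\tau^{-1}\max_{i,\pm}f(z\pm Te_i)-\ln\det T$$

is convex on the set of frames, and an evaluation of it costs $2n$ evaluations of $f$. Lemma 3.1 gives a frame $F$ with $\Psi(F)\le\min_{\mathcal N}\Psi$. In cases 1) and 2) we claim that

$$\Psi(F)-f_*/\tau+\ln\operatorname{vol}D_\tau\le\Delta:=4\Lambda+n\ln(8/\rho). \tag{3.1}$$

In case 1), let $F_0=(z_0,T_0)$ be the frame of the state. The shrunken member of $\mathcal N$ maps $\mathbb B$ into $F_0(\rho\mathbb B)$, where $f\le f_*+4\Lambda\tau$. Its determinant is at least $(\rho/4)^n\det T_0$, while $\operatorname{vol}D_\tau\le2^n\det T_0$. This gives (3.1). In case 2), use $f-f_*\le2$ on $\mathbb B$ and $D_1\subset\frac32\mathbb B$.

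Now work in the coordinates of $F$, and assume (3.1). Put

$$\lambda=\big(\max_{i,\pm}f(\pm e_i)-f_*\big)/\tau,\qquad\mu=\max\{\lambda,2\}.$$

The set $D_{\mu\tau}$ contains the cross-polytope $\operatorname{conv}\{\pm e_i\}$. Convexity and (3.1) give

$$2^n/n!\le\operatorname{vol}D_{\mu\tau}\le\mu^n\operatorname{vol}D_\tau\le\mu^ne^{\Delta-\lambda}.$$

Comparing the two ends shows that $\mu\le\mathrm{poly}(n)$. A convex set containing the cross-polytope and a point $x$ has volume at least $\|x\|_\infty/n!$. Hence there is a number $R_1\le2^{\mathrm{poly}(n)}$, depending only on $n$, with

$$D_{2\tau}\subset R_1\mathbb B,\qquad\operatorname{vol}D_\tau\ge1/R_1. \tag{3.2}$$

For a unit vector $\nu$, the set $\{u\in\mathbb B:\nu^Tu\le1/(2n)\}$ lies in an ellipsoid of volume at most $e^{-1/(20n)}\operatorname{vol}\mathbb B$ [9, Section 3.3]. We use this twice.

First run the ellipsoid method from $R_1\mathbb B$ for $\mathrm{poly}(n)$ steps. Let $\hat f$ be the best value found, and put $\ell=\hat f+\tau$. Under (3.2) we get $\hat f\le f_*+\tau$, so $D_\tau\subset\{f\le\ell\}\subset D_{2\tau}$.

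Next start from the ball $E_0=(3R_1/\rho)\mathbb B$. Given the current ellipsoid $F'(\mathbb B)$, evaluate at the points $F'(\pm e_i/(2n))$. If some value exceeds $\ell$, make the corresponding shallow cut. Otherwise stop. Under (3.2) this stops within $\mathrm{poly}(n)$ cuts, and we fail if that limit is exceeded. On stopping,

$$F'(\rho\mathbb B)\subset\{f\le\ell\},\qquad\{f\le\ell\}\cap E_0\subset F'(\mathbb B).$$

Return $(F',\ell)$ if $F'(\mathbb B)\subset\operatorname{int}E_0$ and $f(F'(0))\ge\ell-2\tau$. Otherwise fail.

Both checks pass under (3.2). Whenever they pass, convexity gives $\{f\le\ell\}\subset F'(\mathbb B)$. Also $f_*\le\hat f=\ell-\tau$. So every returned pair satisfies (2.3). ∎

**Lemma 3.3** There is $\gamma\ge1/\mathrm{poly}(n)$, depending only on $n$, with the following property. Given a $\tau_j$-state, a procedure Pin finds $N$ answers that pin its frame at scale $\tau_j$, using $\mathrm{poly}(n)\ln(2/\sigma)$ evaluations.

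**Proof:** Write $\tau=\tau_j$. An evaluation at $F(u)$ gives $h(u)$ and $p=T^Tg/\tau\in\partial h(u)$. By (2.4), $\{f\le\ell\}\subset2\Lambda\mathbb B$, so $\|T\|\le2\Lambda^2$. It follows that $-2\Lambda\le h\le H$ on $2\mathbb B$.

It suffices to find, for a given unit vector $\xi=(A,b,c)$, an answer with

$$\|u\|\le2,\qquad h(u)\le\sigma\langle p\rangle,\qquad|\phi(u,p)^T\xi|\ge\gamma. \tag{3.3}$$

We do this $N$ times, each time taking $\xi$ orthogonal to the vectors $\phi$ already found. Each new vector is at distance at least $\gamma$ from the span of its predecessors, which gives (2.6).

By (2.3) and (2.4), $\operatorname{epi}h$ contains the ball of radius $r=1/(2\Lambda)$ about the origin of $\mathbb R^{n+1}$. Let

$$Q=\{(u,y):\|u\|\le2,\ -3\Lambda\le y\le0\}.$$

Call a point of $Q$ an *exit* if $\|u\|=2$ or $y=-3\Lambda$. Exits lie outside $\operatorname{epi}h$. Without evaluations, we construct a trajectory $\omega=(u,y)$ of

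$$\dot\omega=\pm(Au+b,\,c')-\theta\omega,\qquad\text{where }|c-c'|\le\theta r/4, \tag{3.4}$$

that runs in $Q$ from a point of $\operatorname{epi}h$ to an exit. Let $\Theta=\mathrm{poly}(n)$ be sufficiently large.

*Case 1: $|c|\le r/(4\Theta)$.* Take $c'=0$ and $\theta=1/\Theta$. Suppose that, for both signs, no trajectory from $\rho\mathbb B\times\{0\}$ reaches an exit by time $\Theta$. Taking differences of trajectories gives $\|e^{tA}\|\le M:=2e/\rho$ for $|t|\le\Theta$.

The eigenvalues of $A$ are real. By Rolle's theorem, a nonconstant entry of $e^{tA}$ therefore takes each value at most $n$ times. Its variation on $[0,\Theta]$ is thus at most $2nM$, and

$$\Theta\|A\|=\int_0^\Theta\Big\|e^{-tA}\frac d{dt}e^{tA}\Big\|\,dt\le2n^3M^2.$$

Integrating (3.4) from the origin gives $\|b\|\le2\|A\|+4/\Theta$. For our choice of $\Theta$, these bounds contradict $\|\xi\|=1$. So the required trajectory exists.

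*Case 2: $|c|>r/(4\Theta)$.* Take $c'=c$, $\theta=|c|/(6\Lambda)$, and the sign with $\pm c<0$. Then $\dot y\le-|c|/2$ in $Q$. The trajectory from the origin reaches an exit by time $6\Lambda/|c|$.

In both cases $r/(24\Theta\Lambda)\le\theta\le1$ and the duration is at most $\mathrm{poly}(n)$. Also $\|\dot\omega\|,\|\ddot\omega\|\le C_1=\mathrm{poly}(n)$. One evaluation decides membership in $\operatorname{epi}h$. Bisection in time therefore finds $t$ and $\delta$ with

$$\omega(t-\delta)\in\operatorname{epi}h,\qquad\omega(t)=(u,y)\notin\operatorname{epi}h,\qquad0<C_1\delta\le\min\{\sigma,\theta r/4\}.$$

Let $p$ be the subgradient obtained at $u$, and put $\nu=(p,-1)/\langle p\rangle$. For every $\omega'\in\operatorname{epi}h$,

$$\nu^T(\omega(t)-\omega')\ge(h(u)-y)/\langle p\rangle>0.$$

Taking $\omega'=r\nu$ gives $\nu^T\omega(t)\ge r$. Taking $\omega'=\omega(t-\delta)$ gives $h(u)\le\sigma\langle p\rangle$ and, by Taylor's formula, $\nu^T\dot\omega(t)\ge-\theta r/4$. Substitution in (3.4) yields $|\phi(u,p)^T\xi|\ge\theta r/2$. This proves (3.3) with $\gamma=r^2/(48\Theta\Lambda)$. ∎

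We next bound the length of the lists. In Lemmas 3.4 and 3.6, $W$ is a nonempty set obtained from $\mathbb R^k$ by at most $k$ replacements $W\to W_\zeta$, and $S=S(W)$.

**Lemma 3.4** 1) Every curve in $S$ lies, on some subinterval, in a single fibre $\mathcal R_w$. Consequently $S$ is conservative.

2) If $\mathcal R$ has size $\kappa$, then every finite subset of $S$ lies in a set $S'\subset S$ of size $\mathrm{poly}(\kappa)$.

**Proof:** Let $d=\dim W$.

1) For a curve $\zeta(t)$ in $S$, the set $\{(t,w):w\in W_{\zeta(t)}\}$ has dimension $d+1$. Its fibre over some $w\in W$ is therefore infinite, and so contains an interval. If $\dot y\ne g^T\dot x$ held on an interval, applying this to the restricted curve would contradict the conservativity of $\mathcal R_w$.

2) If $d=0$, then $S=\{\zeta:W_\zeta\ne\emptyset\}$ itself has size $\mathrm{poly}(\kappa)$. For $d\ge1$ we adapt the idea of [14]. Let $S_0\subset S$ be finite. Each $W_\zeta$ with $\zeta\in S_0$ contains a $d$-dimensional $C^1$ cell. So for a generic linear map $\Pi:\mathbb R^k\to\mathbb R^d$, all these sets $\Pi W_\zeta$ have interior points. Put $m=2n+d+2$, and for $\delta=(\delta_1,\dots,\delta_m)\in\mathbb R^{md}$ define

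$$S_\delta=\{\zeta:\text{there is }a\in\mathbb R^d\text{ with }a+\delta_i\in\Pi W_\zeta\text{ for all }i\}.$$

This set has size $\mathrm{poly}(\kappa)$, and it contains $S_0$ when $\delta$ is small. The triples $(\zeta,a,\delta)$ satisfying these conditions with $\zeta\notin S$ form a set of dimension at most

$$2n+1+d+m(d-1)<md.$$

Hence $S_\delta\subset S$ for a dense set of $\delta$. ∎

**Lemma 3.5** Let $Z$ be a definable set whose coordinates include a scalar $a$ and a vector $\eta$ with entries in $[-\lambda,\lambda]$, $\lambda>0$. Suppose that $|\dot a|\le K\|\dot\eta\|$ along every curve in $Z$. Then for every $\beta>0$, the values of $a$ on $Z$ can be covered by $B(1+K\lambda/\beta)$ intervals of length $\beta$, where

1) $B\le2^{\mathrm{poly}(\kappa)}$ if $Z$ has size $\kappa$;

2) $B$ depends only on the family if $Z$ belongs to a definable family.

**Proof:** The values of $a$ form a union of points and intervals. Their number is bounded by (K) in case 1) and by uniform finiteness in case 2). It remains to bound their total length.

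In case 2), choose a point of $Z$ over each value of $a$, definably in the family. The domain splits into boundedly many points and intervals, on each of which this section is $C^1$ and every entry of $\eta$ is monotone. Integrating $1\le K\|d\eta/da\|$ gives the bound.

In case 1), pass to the set of which $Z$ is a projection; the hypothesis is preserved. By (K) we may treat one sign condition at a time, say $Z=\{P_i=0,\ Q_j>0\text{ for all }i,j\}$. Add two variables $v',v''$, and let $v$ denote all variables except $a$, including these two. For $\varrho>0$ and $0\le\delta<1$ put

$$P=\sum_iP_i^2+\Big(1-v'\prod_jQ_j\Big)^2+(a^2+\|v\|^2-\varrho^2)^2,$$

$$U_\delta=\{P\le\delta,\ Q_j>0\text{ for all }j\}.$$

No $Q_j$ vanishes where $P<1$, so $U_\delta$ is compact. The projections of $U_0$ increase to $Z$ as $\varrho\to\infty$. It therefore suffices to bound, independently of $\varrho$, the length of the set $I$ of values of $a$ on $U_0$.

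For $\delta>0$, use Sard's theorem to choose a regular value $q$ of the map $(a,v)\mapsto\nabla_vP$ with $\|q\|\operatorname{diam}U_\delta<\delta$. For $a\in I$, a minimizer of $P-q^Tv$ on the fibre of $U_\delta$ has $P<\delta$, so it is an interior point. Hence $a$ takes every value in $I$ on

$$\Gamma_\delta=U_\delta\cap\{\nabla_vP=q\}.$$

This is a compact subset of a smooth one-dimensional manifold, and it has size $\mathrm{poly}(\kappa)$. By (K) it consists of at most $B_1\le2^{\mathrm{poly}(\kappa)}$ points, arcs and loops. Almost every level set of a coordinate on $\Gamma_\delta$ is finite, and then has at most $B_1$ points, again by (K). So the total variation of each coordinate along $\Gamma_\delta$ is at most $B_1$ times the length of its range. For an entry of $\eta$ and small $\delta$, this is at most $3\lambda B_1$.

Parametrize the components on $[0,1]$ with constant speed. For fixed $\varrho$ the speeds are bounded independently of $\delta$. By the Arzelà–Ascoli theorem, along a sequence $\delta\to0$ they converge to at most $B_1$ Lipschitz paths in $U_0$. On these paths $a$ still takes every value in $I$. The variation bound for $\eta$ persists by lower semicontinuity.

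Project the paths to $Z$, and partition $Z$ into finitely many $C^1$ cells. At almost every time, a path is differentiable and that time is not isolated among the times spent in its current cell. Its velocity is then tangent to the cell, and is thus the velocity of a curve in $Z$. So $|\dot a|\le K\|\dot\eta\|$ almost everywhere. Integration shows that $I$ has length at most $3K\lambda B_1\dim\eta$. ∎

The next lemma is the central estimate. Its bound depends on neither $\tau$ nor $\varepsilon$.

**Lemma 3.6** The number $|\mathcal N(W,\tau)|$ is bounded by a constant depending only on the model. If the model has size $\kappa$, then $|\mathcal N(W,\tau)|\le2^{\mathrm{poly}(\kappa)}$.

**Proof:** First let the model have size $\kappa$. Take finitely many frames pinned by $S$, no two of which are close. By Lemma 3.4 they are pinned by a conservative set $S'$ of size $\mathrm{poly}(\kappa)$. Define

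$$\chi(h)=h\quad(h\le1),\qquad\chi(h)=1+\sigma\ln h\quad(h>1).$$

Let $Z$ be the set of all data $(F,\ell,(u_i,h_i,p_i)_i,\eta)$ satisfying (2.5) for $S'$, (2.6), and $\eta=(u_i,\chi(h_i))_{i\le N}$. It has size $\mathrm{poly}(\kappa)$. Since $\sigma\ln H=1$, the entries of $\eta$ lie in $[-2\Lambda,2\Lambda]$.

Along a curve in $Z$ put $\xi=(A,b,c)=(T^{-1}\dot T,\ T^{-1}\dot z,\ \dot\ell/\tau)$. Conservativity, applied to the triples (2.5), gives

$$p_i^T(Au_i+b)-c=\dot h_i-p_i^T\dot u_i.$$

If $h_i>1$, then (2.6) gives $1/\langle p_i\rangle\le\sigma/h_i=\chi'(h_i)$. Hence, off a finite set of times,

$$|\phi(u_i,p_i)^T\xi|\le\Big|\frac d{dt}\chi(h_i)\Big|+\|\dot u_i\|.$$

Each vector $\phi(u_i,p_i)$ has norm at most 3. The determinant bound in (2.6) now gives

$$\|\xi\|\le2^{\mathrm{poly}(n)}\|\dot\eta\|. \tag{3.5}$$

Represent a frame by the matrix $M=\begin{pmatrix}1&0\\z&T\end{pmatrix}$, with indices $0,\dots,n$. Then

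$$X=M^{-1}\dot M=\begin{pmatrix}0&0\\b&A\end{pmatrix}.$$

Left multiplication by a constant frame changes neither $X$ nor closeness. We split $Z$ into classes, one entry of $M$ at a time, using intervals of a small length $\beta=1/\mathrm{poly}(n)$.

First take $a=\ln M_{ii}$ for $i=1,\dots,n$ in turn. Since $\dot a=X_{ii}$, inequality (3.5) and Lemma 3.5 split each class into $2^{\mathrm{poly}(\kappa)}$ classes on which $a$ varies by at most $\beta$. In each new class, scale row $i$ by a constant so that $|\ln M_{ii}|\le\beta$.

Next, for each row $i$, take $a=M_{ij}/M_{jj}$ for $j=i-1,\dots,0$ in turn. From $\dot M=MX$,

$$\dot a=M_{jj}^{-1}\sum_{j<l\le i}M_{il}X_{lj}.$$

The entries of $M$ on the right have already been normalized, so $|\dot a|\le4n\|\xi\|$. Split again by Lemma 3.5. In each new class, subtract a constant multiple of row $j$ from row $i$ so that $|a|\le\beta$. This changes only the entries $M_{il}$ with $l\le j$, and so preserves the earlier normalizations.

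There are fewer than $N$ rounds of splitting. Each class is cut out of $Z$ by at most $2N$ inequalities, so its size remains $\mathrm{poly}(\kappa)$. We end with $2^{\mathrm{poly}(\kappa)}$ classes. In each class the normalized matrices differ from the identity by at most $2\beta$ in every entry. For small enough $\beta=1/\mathrm{poly}(n)$, any two frames in a class are close. Each class therefore contains at most one of the chosen frames.

For a general model, use $S$ in place of $S'$. All the sets above then belong to finitely many definable families. Their parameters are the recorded answers, the numbers $\tau,\sigma,H$, and the constants used in splitting and normalizing, including those of Section 2.2. Apply case 2) of Lemma 3.5. ∎

**Theorem 3.7** Let Assumption H hold, let the model $\mathcal R$ contain the oracle, and let $0<\varepsilon\le LR/16$. Algorithm (I) returns a point $z$ with $f(z)-f_*\le\varepsilon$ after at most $C_{\mathcal R}\ln\ln(LR/\varepsilon)$ evaluations. The constant $C_{\mathcal R}$ depends only on the model. If the model has size $\kappa$, then $C_{\mathcal R}\le\mathrm{poly}(\kappa)$.

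**Proof:** By Lemma 3.2, the tests in Steps 0 and 4 succeed. When Step 4 is reached we have $j_+\le J$, so Test$(\tau_{j_+},\mathcal N(W,\tau_{j_+}))$ failed in Step 2.

Suppose that all $N$ answers from Pin lay in $S(W)$. The frame of the new $\tau_{j_+}$-state would be pinned by $S(W)$. By maximality it would be close to a member of $\mathcal N(W,\tau_{j_+})$. By Lemma 3.2 the test in Step 2 could then not have failed. So Step 5 is always possible.

Each execution of Step 5 lowers $\dim W$ and keeps $w_*\in W$. There are therefore at most $k+1$ passes. The last ends in Step 3, where (2.4) gives $f(z)-f_*\le2\Lambda2^{-J}\le\varepsilon$.

A pass uses $O(\ln(J+1))$ tests and at most one Pin. Both $\ln(J+1)$ and $\ln(2/\sigma)$ are at most $\mathrm{poly}(n)\ln\ln(1/\varepsilon)$. Lemmas 3.2, 3.3 and 3.6 give the stated bounds, since $k,n\le\kappa$ for a model of size $\kappa$. ∎

By (2.1), the answers of any o-minimally definable family of convex functions form a model. Theorem 3.7 thus gives a $\log\log$ bound that is uniform over each such family. For (1.3) we need models of small size.

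**Lemma 3.8** For each $n\le s$ there is a model of size $\mathrm{poly}(s)$ that contains every oracle of every convex function on $\mathbb R^n$ of description size at most $s$.

**Proof:** We treat the two classes separately. One more parameter selects between them.

*Class (a).* Let $w$ encode the operations, operand indices and constants of the program. A *formal gradient* at $x$ is the last term of a sequence $G_1,\dots,G_s\in\mathbb R^n$ formed as follows. Put $G_i=e_i$ for inputs and $G_j=0$ for constants. If $v_j$ is obtained from $v_a,v_b$, put $G_j=\alpha G_a+\beta G_b$, where $(\alpha,\beta)$ is the gradient of the operation, or any subgradient in the case of max.

Let $\mathcal R_w$ consist of the triples $(x,v_s,g)$ for which the program is defined at $x$ and $g$ is a convex combination of $n+1$ formal gradients. Then $\mathcal R$ has size $\mathrm{poly}(s)$.

Along a curve in $\mathcal R_w$, induction on $j$ gives $\dot v_j=G_j^T\dot x$ off a finite set of times. For max, this uses the argument following (2.1). So $\mathcal R_w$ is conservative, whether or not the program computes a convex function.

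For the true program, all $v_j$ are locally Lipschitz. At almost every point they are all differentiable, and their gradients obey the rules above. These rules are preserved under limits. By [24, Theorem 2.5.1], $\partial f(x)$ is the convex hull of the limits of gradients taken along any set of full measure. Carathéodory's theorem now shows that every answer lies in $\mathcal R_w$.

*Class (b).* Let $w$ list the $O(s^3)$ coefficients, and let $E_w\subset\mathbb R^{n+1}$ be the projection they define. Put

$$\mathcal R_w=\{(x,y,g):(x,y)\in E_w,\ \ y'\ge y+g^T(x'-x)\text{ for all }(x',y')\in E_w\}.$$

Every fibre satisfies (2.1), and the true fibre contains all answers. The defining formula has two quantifier blocks, $\mathrm{poly}(s)$ variables, and $\mathrm{poly}(s)$ polynomials of degree at most three. Quantifier elimination [23] turns such a formula into one with at most $2^{\mathrm{poly}(s)}$ polynomials of degree at most $2^{\mathrm{poly}(s)}$. So $\mathcal R$ has size $\mathrm{poly}(s)$. ∎

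**Theorem 3.9** There is an absolute constant $C$ with the following property. Let $f$ satisfy Assumption H and have description size at most $s$.

1) Given $n,s,L,R$ and $0<\varepsilon\le LR/16$, a deterministic algorithm finds a point with $f-f_*\le\varepsilon$ using at most $s^C\ln\ln(LR/\varepsilon)$ evaluations.

2) There is one deterministic algorithm, given only $n,L,R$, whose best point $x_m$ after $m$ evaluations satisfies

$$f(x_m)-f_*\le LR\exp\big(-\exp(m/s^C)\big)\qquad\text{for all }m\ge s^C.$$

**Proof:** Part 1) follows from Theorem 3.7 and Lemma 3.8, say with exponent $C_0$.

For part 2), proceed in rounds $r=1,2,\dots$. In round $r$, for each $i\ge1$ with $2^i\ge n$, run the algorithm of part 1) with size $2^i$ and

$$\ln\ln(LR/\varepsilon)=2^{r-i-iC_0},$$

provided that this number is at least 2. Abandon a run if it would exceed $2^{r-i}$ evaluations or if one of its steps is impossible. Round $r$ costs at most $2^r$ evaluations, so after $m$ evaluations a round with $2^r>m/4$ is complete. For $s\le2^i<2s$ the run succeeds, with $\ln\ln(LR/\varepsilon)\ge m/(4(2s)^{C_0+1})$. Its output is an evaluated point. Enlarging $C$ finishes the proof. ∎

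Finite termination is stated in [1] for quadratics. Our dimension argument gives it for polyhedral functions. The *cut* of an answer $(x,y,g)$ is the affine function $y+g^T(\cdot-x)$.

**Theorem 3.10** Let $f$ be convex with a minimizer in a given cube. Let its oracle be contained in a given model of size $\kappa$ in which every fibre has only finitely many cuts. Then an exact minimizer can be found with $\mathrm{poly}(\kappa)$ evaluations.

**Proof:** We work with $f$ itself and start from $W=\mathbb R^k$. Let $\mathcal C$ be the set of cuts of $S(W)$. If it were infinite, some curve in $S(W)$ would have pairwise distinct cuts, contrary to Lemma 3.4 1). So it is finite. Lemma 3.4 2) and (K) then give $|\mathcal C|\le2^{\mathrm{poly}(\kappa)}$.

Consider the arrangement in $\mathbb R^{n+1}$ formed by the graphs of these cuts and the vertical hyperplanes through the facets of the cube. Let $Y$ consist of the centre of the cube and the projections of those vertices that lie over the cube. Then $\ln|Y|\le\mathrm{poly}(\kappa)$. Apply Lemma 3.1 to $f$ and $Y$.

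If some answer $\zeta$ is outside $S(W)$, replace $W$ by $W_\zeta$ and start again. This happens at most $k$ times. Otherwise let $\check f\le f$ be the maximum of the cuts in $\mathcal C$ that minorize $f$. Every answer of this run is also a valid answer for $\check f$. Moreover $\check f$ attains its minimum over the cube in $Y$. So the best value found is at most $\min_Y\check f\le f_*$. ∎

For example, let a convex $f$ be computed by an unknown program of length $s$ using only sums, real constants, multiplication by constants and max. Let the oracle return the slope of an active linear piece. Take for $\mathcal R_w$ the triples whose cut arises by replacing each max with one of its arguments. Given a cube containing a minimizer, $\mathrm{poly}(s)$ evaluations then minimize $f$ exactly, although $f$ may have exponentially many pieces.

## 4 Worst-Case Examples

Function values are essential for (1.3). Suppose that the oracle returns only the right derivative of $|x-a|$, where $a\in[-1,1]$. A deterministic algorithm with $m$ evaluations has at most $2^m$ possible outputs, so it needs $m\ge\log_2(1/\varepsilon)$.

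The next theorem shows that the two factors in (1.3) must multiply. It also shows that a bound independent of $\varepsilon$ is impossible once quadratic pieces are allowed.

**Theorem 4.1** Let $k,m\ge1$ be integers and let $0<\varepsilon\le2^{-11k2^m}$. There is a finite set of convex functions of one variable, computed by programs of length $O(k)$ and satisfying Assumption H with $L=R=1$, on which every deterministic algorithm needs at least $km$ evaluations in the worst case to reach accuracy $\varepsilon$.

**Proof:** Put $J=2^m$, $\alpha=4^{-J}/2$ and $r=\alpha^2/50$. For $t\in\{4^{-1},\dots,4^{-J}\}$ let

$$\psi_t(x)=\max\{-\alpha x,\ x^2-(t-x)_+^2-(x-\tfrac12)_+^2\}.$$

This function is convex and 1-Lipschitz. Its minimizer is $x_t=t^2/(2t+\alpha)$, and $\psi_t(x)\ge\psi_t(x_t)+\alpha|x-x_t|$. The *windows* $I_t=(t/3,t)$ are disjoint, and $x_t$ lies in $I_t$ at distance at least $\alpha/8$ from its ends. At a point outside $I_t$, the value and derivative of $\psi_t$ depend on $t$ only through the side on which $I_t$ lies.

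Define $f_{t_k}=\psi_{t_k}$ and, recursively,

$$f_{t_i,\dots,t_k}(x)=\max\Big\{\psi_{t_i}(x),\ \psi_{t_i}(x_{t_i})+3r+\frac{\alpha r}2f_{t_{i+1},\dots,t_k}\Big(\frac{x-x_{t_i}}r\Big)\Big\}.$$

By induction these functions are convex, 1-Lipschitz and zero at the origin. Indeed, the second term differs from $\psi_{t_i}(x_{t_i})+3r$ by at most $\frac\alpha2|x-x_{t_i}|$. It is therefore the larger term for $|x-x_{t_i}|\le2r$ and the smaller for $|x-x_{t_i}|>6r/\alpha$. Since $6r/\alpha<\alpha/8$, the function equals $\psi_{t_i}$ outside a compact subset of $I_{t_i}$. The rescaled windows are nested.

The oracle for $f=f_{t_1,\dots,t_k}$ returns right derivatives and fixes $t_1,\dots,t_k$ in turn. Suppose that $t_1,\dots,t_{i-1}$ are fixed and an even number of candidates for $t_i$ remain. At least half of them have their windows on the same side of the rescaled query. The oracle keeps exactly half, all on that side. The answer is the same for all of them, and for all later parameters. After $m$ queries one candidate remains, and the oracle moves on to $t_{i+1}$.

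None of the first $km$ queries lies in the innermost window. On that window $f$ is a constant plus $(\alpha r/2)^{k-1}\psi_{t_k}$, in the rescaled variable. By convexity, every point outside it satisfies

$$f-f_*\ge(\alpha r/2)^{k-1}\alpha^2/8>(\alpha^3/100)^k\ge2^{-11kJ}\ge\varepsilon.$$

Counting the output as one more query, we see that $km-1$ evaluations do not suffice. ∎

Theorems 3.9 and 4.1 together show the following for $L=R=1$. When $s$ exceeds an absolute constant and $\ln(1/\varepsilon)\ge s^2$, the deterministic evaluation complexity of convex functions of description size $s$ under Assumption H lies between $c\,s\ln\ln(1/\varepsilon)$ and $s^C\ln\ln(1/\varepsilon)$, with absolute constants $c,C>0$. We have not tried to optimize $C$.
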